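# The modal prediction of bivariate ranks is an isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recommender system of Guillotte, Perron and Segers, a user's ranking of $n$ objects is predicted by the mode of a posterior predictive distribution, given an expert's ranking and the user's ranking of $m$ objects. That mode is described here for the Gaussian copula. If $n$ is large and a positive fraction of the objects is unranked, then, whatever the data, the mode lists these objects exactly in the expert's order or exactly in reverse. If $m=o(n)$ and the prior is supported away from $\pm1$, it places the remaining objects, asymptotically, according to the isotonic regression of the expert's normal scores on the user's order. The proof rests on a uniform approximation of the rank likelihood near its maximum. For data drawn from the model, the same limit holds under Beta priors. It follows the wrong one of the two regression lines, and the resulting error is computed. When $m$ is proportional to $n$, the Kendall loss of the mode exceeds the optimal loss by an amount of order $n^2$.

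## 1. Introduction

A recommender system with little information on its customers can fall back on the opinion of an expert. Guillotte, Perron and Segers (2018) give a Bayesian way of doing so that uses ranks only. An expert and a user attach latent grades $(X_i,Y_i)$ to the objects $i=1,\ldots,n$. Given a parameter, these pairs are independent and have a common copula. We work with the Gaussian copula with correlation $\rho$, the model those authors apply to the MovieLens data.

Let ranks increase with grades, and label the objects by the expert's ranks, so that $X_1<\cdots<X_n$. The user's complete ranking is a random element $S$ of the permutation group $\mathcal S_n$. The user has ranked only the objects in a set $\mathcal M=\{j_1,\ldots,j_m\}$, listed here from least to most liked. We call these objects *seen* and the others *unseen*. The compatible rankings form the set $\mathcal C=\{s\in\mathcal S_n:s(j_1)<\cdots<s(j_m)\}$. For a prior $\mu$ on $\rho$, the prediction is

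$$
\hat s\in\operatorname*{argmax}_{s\in\mathcal C}L(s),\qquad L(s)=\int L_\rho(s)\,\mu(d\rho),\qquad L_\rho(s)=n!\,\mathrm P_\rho(S=s). \tag{1}
$$

Guillotte, Perron and Segers search the $n!/m!$ compatible rankings for $\hat s$ by simulated annealing. They identify a mode analytically only for the Farlie–Gumbel–Morgenstern family without user data, under a sign condition on the moments of the prior. We ask which ranking (1) actually selects, and whether it is a good prediction.

The obstacle is that the rank likelihood $L_\rho(s)$ has no usable closed form. Hoff (2007) handles it by Gibbs sampling, and Hoff, Niu and Wellner (2014) expand it locally in $\rho$ at a ranking drawn from the model. Deuschel and Zeitouni (1995) find the exponential rate of the probability of perfect agreement for regular densities on the square. Problem (1) calls for something else: a comparison between atypical rankings whose likelihoods may have the same exponential rate. We will show that, near the identity, the rank likelihood behaves like a distance-based model in the sense of Mallows (1957), with an explicit distance and an explicit constant.

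This leads to a simple description of the mode. The user's data affect the order of the unseen objects through a single sign. When few objects have been seen, these are inserted among the others by pooling adjacent violators, which takes linear time.

The description also reveals a defect. If the true correlation is $\rho_0>0$ and the grades are standard normal, an unseen object $i$ should be put above a seen object $j$ when $\rho_0X_i>Y_j$. When few objects have been seen, the mode puts it there when $X_i>\rho_0Y_j$. It remains suboptimal when any fixed fraction of the objects has been seen.

## 2. Rank likelihood

Write $e=(1,\ldots,n)$ and $a=(n,\ldots,1)$. For $y\in\mathbb R^n$, let $y\circ s=(y_{s(1)},\ldots,y_{s(n)})$ and let $|y|$ be the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Put

$$
N=n-1,\qquad \beta=\frac1{1-\rho^2},\qquad \kappa=\frac{\rho}{1-\rho}.
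$$

Changing the sign of one grade shows that $L_{-\rho}(s)=L_\rho(a\circ s)=L_\rho(s\circ a)$.

Let $\xi$ and $\eta$ be independent random vectors, each obtained by sorting a standard normal sample of size $n$ and subtracting its mean. We need three forms of the classical change-of-measure formula for rank probabilities. All proofs are given in the Appendix.

**Lemma 2.1.** *For $|\rho|<1$ and $s\in\mathcal S_n$,*

$$
L_\rho(s)=\beta^{-N/2}\,\mathrm E\exp(\rho\langle\xi,\eta\circ s\rangle), \tag{2}
$$

$$
L_\rho(s)=\Big(\frac{1+\rho}{1-\rho}\Big)^{N/2}\mathrm E\exp\Big(-\frac\kappa2|\xi-\eta\circ s|^2\Big), \tag{3}
$$

$$
L_\rho(s)=\beta^{N/2}\,\mathrm E\exp\Big(\frac12|\xi|^2-\frac\beta2|\xi-\rho\,\eta\circ s|^2\Big). \tag{4}
$$

The normal scores suited to these integrals are the numbers $z_1<\cdots<z_n$ with zero sum such that

$$
w_i:=z_{i+1}-z_i=\frac1{z_{i+1}+\cdots+z_n},\qquad i=1,\ldots,N. \tag{5}
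$$

This recursion was introduced in quantum mechanics by Hall, Deckert and Wiseman (2014). McKeague and Levin (2016, Lemma 1 and Theorem 1) show that the solution exists and is unique, that $z_{n+1-i}=-z_i$ and $|z|^2=N$, and that its empirical distribution converges weakly to the standard normal. Since the second moments converge too, the $z_i^2$ are uniformly integrable.

The next lemma compares $\xi$ with a vector whose spacings are independent exponentials. This device is borrowed from the maximum entropy method of Barvinok and Hartigan (2010).

**Lemma 2.2.**

*(i) For $i\le n/2$, we have $w_i=w_{n-i}\le 2/\{i\sqrt{\log(n/i)}\}$. Hence $V:=\sum_i i(n-i)w_i^2/n=O(\log\log n)$.*

*(ii) Let $\nu$ be the law of the zero-sum vector whose spacings are independent exponentials with means $w_i$. The density of $\xi$ with respect to $\nu$ is proportional to $\exp(-|x-z|^2/2)$ and is at most $e^{V/2}$. Moreover, $\mathrm E|\xi-z|^2\le V$.*

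Write $s\preceq s'$ if $s'$ can be reached from $s$ by repeatedly exchanging two values that are in decreasing order. Monotonicity of rank probabilities under such exchanges is classical; see Yanagimoto and Okamoto (1969) and Hollander, Proschan and Sethuraman (1977). We need a quantitative version, in terms of Spearman's statistic $T(s)=\sum_i i\,s(i)$.

**Lemma 2.3.** *If $0<\rho<1$ and $s\preceq s'$, then*

$$
\log\frac{L_\rho(s')}{L_\rho(s)}\ge\frac{\rho}{32n^2}\{T(s')-T(s)\}.
$$

*The same lower bound holds for $\log\{L_{-\rho}(s)/L_{-\rho}(s')\}$.*

Near the identity, the ratio can be evaluated. Put $D(s)=|z-z\circ s|^2$.

**Theorem 2.4.** *Let $\bar\rho<1$ and $\delta_n\to0$. Uniformly in $0<\rho\le\bar\rho$ and in $s\in\mathcal S_n$ with $D(s)\le\delta_nn$,*

$$
\log\frac{\mathrm P_\rho(S=e)}{\mathrm P_\rho(S=s)}=\{1+o(1)\}\,\frac{\rho}{2(1-\rho)}\,D(s).
$$

The error is purely relative. The formula applies to an adjacent transposition, for which $D(s)$ can be of order $n^{-2}$, and equally to a ranking in which $o(n)$ objects have been moved arbitrarily far.

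## 3. Mode of the predictive distribution

From now on, $\mu$ is a fixed probability measure on $(-1,1)$ whose support in $[-1,1]$ is an interval $[\rho_1,\rho_2]$ with nonzero endpoints. This includes a known nonzero correlation and every Beta law rescaled to $(-1,1)$. In this section the incomplete ranking is arbitrary, and $\hat s$ is any maximizer in (1).

### 3.1. Order of the unseen objects

If the prior charges correlations of one sign only, Lemma 2.3 settles the order of the unseen objects. For a two-sided prior, positive and negative correlations favour opposite orders, and a compromise might be expected. For large $n$ there is none.

**Theorem 3.1.** *For each $\delta>0$ there are positive constants $n_0$, $\rho_*$ and $c$, depending only on $\delta$ and $\mu$, with the following property. If $n\ge n_0$ and $m\le(1-\delta)n$, then every mode $\hat s$ is either increasing or decreasing on the set of unseen objects. Setting $\sigma=+$ in the first case and $\sigma=-$ in the second, we have*

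$$
\int_{\sigma\rho>\rho_*}L_\rho(\hat s)\,\mu(d\rho)\ge(1-e^{-cn})\,L(\hat s). \tag{6}
$$

We call $\sigma$ the *orientation* of the mode. Since it is the unseen objects that get recommended, two users who have seen the same objects receive either identical or opposite lists. Taking $m\le1$ shows that, for large $n$, only $e$ and $a$ can be modes of the marginal distribution of $S$.

### 3.2. Positions of the seen objects

Let $\Pi$ be the Euclidean projection onto the cone $\mathcal K=\{y\in\mathbb R^n:y_{j_1}\le\cdots\le y_{j_m}\}$. It leaves the unseen coordinates unchanged. On the seen ones it is isotonic regression: the list $j_1,\ldots,j_m$ is cut into blocks, and the values in each block are replaced by their mean (Robertson, Wright and Dykstra, 1988).

For either sign $\sigma$, let $\tilde s_\sigma\in\mathcal C$ be the ranking of the coordinates of $\Pi(\sigma z)$, with ties broken compatibly, and put

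$$
R_\sigma=|\sigma z-\Pi(\sigma z)|^2 .
$$

Given $z$, the ranking $\tilde s_\sigma$ is found in $O(n)$ operations, by pooling adjacent violators and merging two sorted lists. Pooling is also the classical way to optimize a linear function of the ranks under chain constraints; see Sidney (1975).

**Lemma 3.2.** *If $m=o(n)$, then $|z\circ\tilde s_\sigma-\Pi(\sigma z)|^2=o(m)$, uniformly in the incomplete ranking.*

**Theorem 3.3.** *Suppose that $-1<\rho_1\le\rho_2<1$ and $1\le m=o(n)$. Let $\sigma$ be the orientation of $\hat s$. The following hold uniformly in the incomplete ranking.*

*(i) $|z\circ\hat s-\Pi(\sigma z)|^2=o(m+R_\sigma)$.*

*(ii) $0\le\log\{L(\hat s)/L(\tilde s_\sigma)\}=o(m+R_\sigma)$.*

*(iii) If $\mu$ is symmetric, then $R_\sigma\le\{1+o(1)\}R_{-\sigma}+o(m)$.*

*(iv) If $\rho_1+\rho_2\ne0$, then $\sigma$ is the sign of $\rho_1+\rho_2$ for all large $n$.*

Since $R_\sigma\le\sum_{j\in\mathcal M}z_j^2$, the errors are $o(m)$ whenever the scores of the seen objects have bounded mean square. If in addition $m$ is bounded, the ratio of the predictive probabilities of $\tilde s_\sigma$ and $\hat s$ tends to one. The prior enters the limit only through the orientation, and in case (iv) the data cannot change the orientation.

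As an illustration, take the toy problem of Guillotte, Perron and Segers, with $n=7$ and $(j_1,j_2,j_3)=(4,2,5)$. Objects 4 and 2 are pooled at $(z_4+z_2)/2$, which lies between $z_1$ and $z_3$. Hence $\tilde s_+=(1,3,4,2,5,6,7)$. This is one of the two modes they obtain for the Farlie–Gumbel–Morgenstern family with Jeffreys' prior.

## 4. Comparison with the optimal prediction

Suppose now that the grades are drawn from the Gaussian copula with correlation $\rho_0\in(0,1)$, and that the seen objects are selected independently of the grades. Without loss of generality, the margins are standard normal. A negative $\rho_0$ is handled by reversing the expert's order. Predictions are judged by the Kendall distance $d_\tau$, the number of pairs that two rankings order differently.

Let $s^\circ$ rank the numbers $Y_j$ for $j\in\mathcal M$ together with $\rho_0X_i$ for $i\notin\mathcal M$. Given all the expert's grades and the user's grades of the seen objects, $s^\circ$ chooses the more probable order for every pair. It therefore minimizes the expected Kendall loss. As $m\to\infty$, it can be imitated from the ranks: replacing the grades by normal scores, and $\rho_0$ by their correlation over $\mathcal M$, changes a vanishing proportion of the comparisons between seen and unseen objects.

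### 4.1. Few seen objects

Theorem 3.3 excludes priors that reach $\pm1$, such as the rescaled Beta$(6,2)$ prior used for the MovieLens data. For these, the maximum in (1) is driven by values of $1-\rho$ of order $m/n$, and a separate argument is required. The limit turns out to be the same.

**Theorem 4.1.** *Let $m=o(n)$ and $m/\log\log n\to\infty$. Suppose that either*

*(a) $\mu$ is symmetric and $\rho_2<1$, or*

*(b) $\mu$ has a density bounded below by $c(1-\rho^2)^K$ on $(-1,1)$, for some $c,K>0$.*

*Then $\mathrm P(\sigma=+)\to1$ and*

$$
\frac1m\sum_{j\in\mathcal M}\Big|\frac{\hat s(j)}n-\Phi(\rho_0Y_j)\Big|\to0\quad\text{in probability.}
$$

The true relative rank of object $j$ is asymptotically $\Phi(Y_j)$, and the data determine it consistently. The mode pulls it towards the middle.

**Corollary 4.2.** *Under the same assumptions, consider the pairs made of one seen and one unseen object. The proportions of such pairs that are wrongly ordered by $\hat s$ and by $s^\circ$ converge in probability to, respectively,*

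$$
\frac1\pi\arccos\sqrt{\frac{2\rho_0^2}{1+\rho_0^2}}\qquad\text{and}\qquad\frac1\pi\arccos\sqrt{\frac{1+\rho_0^2}2}.
$$

The first limit is always the larger. At $\rho_0=1/2$ the two are $0.282$ and $0.210$. As $\rho_0\downarrow0$ they tend to $1/2$ and $1/4$.

### 4.2. A positive fraction of seen objects

When $m$ is proportional to $n$, such mixed pairs contribute to the leading term of the Kendall loss. The mode still regresses the expert on the user, but possibly on a transformed scale. Let $(X,Y)$ be a generic pair of grades. For a strictly increasing $f$ with $\mathrm Ef(X)^2<\infty$, put $h_f(y)=\mathrm E\{f(X)\mid Y=y\}$. Let $s_f$ rank the numbers $h_f(Y_j)$ for $j\in\mathcal M$ together with $f(X_i)$ for $i\notin\mathcal M$.

**Theorem 4.3.** *Let $m/n\to\alpha\in(0,1)$, and let $\mu$ be any prior as in Section 3.*

*(i) We have $\mathbb 1(\sigma=+)\,\inf_f d_\tau(\hat s,s_f)/n^2\to0$ in probability.*

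*(ii) There is $c>0$ such that $\mathrm P\{d_\tau(\hat s,S)\ge d_\tau(s^\circ,S)+cn^2\}\to1$.*

Part (ii) holds even if the prior is the point mass at $\rho_0$. The excess loss thus comes from summarizing the predictive distribution by its mode, and not from uncertainty about the copula. We have not determined the function $f$ in part (i). Our description of the mode is asymptotic, and we make no numerical claim about a catalogue of a given size.

## Appendix A. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. Increasing vectors with zero sum are parametrized by their spacings $\nabla_ix=x_{i+1}-x_i>0$, and $dx$ is Lebesgue measure on the spacings. The density of $\xi$ is then $c_n\exp(-|x|^2/2)$.

Let $\omega_i$ be the indicator vector of $\{i+1,\ldots,n\}$ minus its mean. For zero-sum vectors $x$ and $r$,

$$
x=\sum_i(\nabla_ix)\,\omega_i,\qquad \langle r,\omega_i\rangle=\sum_{k>i}r_k,\qquad\langle\omega_i,\omega_k\rangle=\frac{i(n-k)}n\quad(i\le k).
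$$

We also use Chebyshev's association inequality: for a random variable $H\ge0$,

$$
\mathrm E(He^{-H})\le \mathrm E(H)\,\mathrm E(e^{-H}). \tag{7}
$$

**Proof of Lemma 2.1.** Ranks depend only on the centred grades. By exchangeability, $L_\rho(s)$ is a multiple of the integral of their joint density over the set where the two rankings are $e$ and $s$:

$$
L_\rho(s)=c_n^2\beta^{N/2}\iint\exp\Big\{-\frac\beta2\big(|x|^2+|y|^2-2\rho\langle x,y\circ s\rangle\big)\Big\}\,dx\,dy.
$$

The constant is fixed by $L_0=1$. The exponent equals $-|y|^2/2-\beta|x-\rho\,y\circ s|^2/2$, which gives (4). Replacing $(x,y)$ by $\beta^{-1/2}(x,y)$ gives (2), and replacing it by $(1+\rho)^{1/2}(x,y)$ gives (3). ∎

**Proof of Lemma 2.2.** (i) We extend an argument that McKeague and Levin use for the extreme score. By (5), $t_i=1/(iw_i)=-(z_1+\cdots+z_i)/i$ is positive and decreasing in $i$. Therefore

$$
it_i=\langle z,\omega_i\rangle\ge\sum_{k=i}^Nw_k\frac{i(n-k)}n\ge\frac i{t_i}\sum_{k=i}^N\Big(\frac1k-\frac1n\Big).
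$$

So $t_i^2\ge\log(n/i)-1+i/n\ge\frac14\log(n/i)$ for $i\le n/2$. This is the bound on $w_i$. It implies

$$
w_i^2|\omega_i|^2\le\frac4{i\log(n/i)}\le\frac C{\log n}\qquad(i\le n/2), \tag{8}
$$

and symmetrically for $i>n/2$. Summing the first bound in (8) gives $V=O(\log\log n)$.

(ii) By (5) and $|z|^2=N$,

$$
-\tfrac12|x|^2=\tfrac12N-\sum_i\nabla_ix/w_i-\tfrac12|x-z|^2 .
$$

This gives the form of the density. As $\mathrm E_\nu|x-z|^2=V$, Jensen's inequality gives $\mathrm E_\nu\exp(-|x-z|^2/2)\ge e^{-V/2}$. The bound on the density follows, and so does

$$
c_n\le e^{(V-N)/2}\prod_iw_i^{-1}. \tag{9}
$$

The moment bound is (7) under $\nu$, with $H=|x-z|^2/2$. ∎

**Proof of Lemma 2.3.** Let $Q_s$ be the law of $(x,y)$ with density proportional to $e^{-U}$, where

$$
U=\tfrac12\big(|x|^2+|y|^2+\kappa|x-y\circ s|^2\big).
$$

Write $\mathrm E_s$ for its expectation. By (3), for every $s'\in\mathcal S_n$,

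$$
L_\rho(s')/L_\rho(s)=\mathrm E_s\exp\big(\kappa\langle x,y\circ s'-y\circ s\rangle\big). \tag{10}
$$

Since $U$ is a positive quadratic form on a cone of dimension $2N$, scaling gives $\mathrm E_sU=N$. The derivative of $U$ with respect to $\nabla_ix$ is $\langle\omega_i,x+\kappa(x-y\circ s)\rangle$. By Cauchy–Schwarz, its absolute value is at most $|\omega_i|\{2(1+\kappa)U\}^{1/2}$. The marginal density $p$ of $\nabla_ix$ vanishes at infinity, so

$$
\sup p\le\int|p'|\le|\omega_i|\{2(1+\kappa)N\}^{1/2}\le n\sqrt{1+\kappa}. \tag{11}
$$

The same holds for $\nabla_jy$. With probability at least $1/2$, both spacings therefore exceed $1/(4n\sqrt{1+\kappa})$. As $\kappa/(1+\kappa)=\rho$, we get $\kappa\,\mathrm E_s(\nabla_ix\,\nabla_jy)\ge\rho/(32n^2)$.

Exchanging $s(i)>s(k)$, where $i<k$, adds $(x_k-x_i)(y_{s(i)}-y_{s(k)})$ to $\langle x,y\circ s\rangle$. Thus, if $s\preceq s'$,

$$
\langle x,y\circ s'-y\circ s\rangle=\sum_{i,j}\Delta_{ij}\,\nabla_ix\,\nabla_jy \tag{12}
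$$

with coefficients $\Delta_{ij}\ge0$. Setting all spacings equal to one shows that $\sum\Delta_{ij}=T(s')-T(s)$. Jensen's inequality in (10) gives the first claim. For the second, apply the first to $a\circ s'\preceq a\circ s$. ∎

**Proof of Theorem 2.4.** Write $D=D(s)$ and $\bar\kappa=\bar\rho/(1-\bar\rho)$. Let $F(s)$ be the expectation in (3).

*Case 1: $D\ge\sqrt{\log n}$.* The inequalities of Jensen and Minkowski, with Lemma 2.2, give

$$
0\le-\log F(s)\le\tfrac\kappa2\big(\sqrt D+2\sqrt V\big)^2. \tag{13}
$$

This holds for every $s$. In particular, $0\le-\log F(e)\le2\kappa V$.

For a matching bound, put $r=z-z\circ s$ and $r'=z-z\circ s^{-1}$. By convexity,

$$
|\xi-\eta\circ s|^2\ge D+2\langle r,\xi-z\rangle+2\langle r',\eta-z\rangle .
$$

The numbers $b_i=w_i\langle r,\omega_i\rangle$ are nonnegative and sum to $\langle r,z\rangle=D/2$. By Jensen's inequality and Lemma 2.2(ii),

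$$
\frac{\bar\kappa}\kappa\log\mathrm Ee^{-\kappa\langle r,\xi-z\rangle}\le\log \mathrm Ee^{-\bar\kappa\langle r,\xi-z\rangle}\le\frac V2+\sum_i\{\bar\kappa b_i-\log(1+\bar\kappa b_i)\}\le\frac V2+\frac{\bar\kappa^2}2\sum_ib_i^2 .
$$

Fix $0<\varepsilon<1/2$. Lemma 2.2(i) and Hardy's inequality give

$$
\sum_{i\le\varepsilon n}b_i^2\le\frac4{\log(1/\varepsilon)}\sum_i\Big(\frac1i\sum_{k\le i}r_k\Big)^2\le\frac{16D}{\log(1/\varepsilon)},
$$

and likewise for $i\ge(1-\varepsilon)n$. For the remaining $i$, (8) gives $b_i\le\{6D/(\varepsilon n)\}^{1/2}=o(1)$, so their squares sum to $o(D)$. Since $\varepsilon$ is arbitrary, $\sum b_i^2=o(D)$.

The same argument applies to $r'$, because $D(s^{-1})=D$. As $V=o(D)$, we obtain $-\log F(s)\ge\{1-o(1)\}\kappa D/2$. Together with (13), this proves the claim.

*Case 2: $D<\sqrt{\log n}$.* Applying Jensen's inequality to (10) in both directions gives

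$$
\kappa\,\mathrm E_s\langle x,y-y\circ s\rangle\le\log\frac{L_\rho(e)}{L_\rho(s)}\le\kappa\,\mathrm E_e\langle x,y-y\circ s\rangle .
$$

Since $s\preceq e$, expansion (12) applies, and $\sum\Delta_{ij}w_iw_j=D/2$. It is therefore enough to prove that

$$
\mathrm E_s(\nabla_ix\,\nabla_jy)=\{1+o(1)\}\,w_iw_j \tag{14}
$$

uniformly in $i$, $j$, $\rho$ and all $s$ of the present case, including $e$.

With respect to $\nu\otimes\nu$, the density of $Q_s$ is proportional to $e^{-H}$, where

$$
H=\tfrac12\big(|x-z|^2+|y-z|^2+\kappa|x-y\circ s|^2\big).
$$

So $(u,v)=(\nabla_ix/w_i,\nabla_jy/w_j)$ has density proportional to $e^{-u-v}\psi(u,v)$, with $\psi(u,v)=\mathrm E_{\nu\otimes\nu}(e^{-H}\mid u,v)$. By (8), the squared gradient of $H$ in $(u,v)$ is at most $CH/\log n$. Cauchy–Schwarz and (7) then give

$$
|\operatorname{grad}\log\psi|^2\le\frac C{\log n}\,\mathrm E_{\nu\otimes\nu}(H\mid u,v)\le\frac{C(V+D+1+u^2+v^2)}{\log n}.
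$$

Hence $\psi/\psi(1,1)\to1$ uniformly on bounded sets. By Prékopa's theorem $\psi$ is log-concave, so its tangent bound at $(1,1)$ gives $\psi/\psi(1,1)\le e^{1+(u+v)/2}$ for large $n$. Dominated convergence yields $\mathrm E_s(uv)\to1$ along any admissible sequence $(i,j,\rho,s)$. This is (14). ∎

**Proof of Theorem 3.1.** Let $s^+$ and $s^-$ be obtained from $\hat s$ by sorting the ranks of the unseen objects in increasing and decreasing order. Both are compatible, and $s^-\preceq\hat s\preceq s^+$. If $\rho_1>0$, Lemma 2.3 forces $\hat s=s^+$, and (6) holds with $\rho_*=\rho_1/2$. The case $\rho_2<0$ is symmetric. Assume then that $\rho_1<0<\rho_2$.

Let $k=n-m$. The labels of the unseen objects are distinct integers, and so are their ranks. Hence

$$
T(s^+)-T(s^-)\ge k(k^2-1)/6\ge cn^3. \tag{15}
$$

*Step 1: small correlations are negligible.* Put $\ell(s)=\mathrm E\langle\xi,\eta\circ s\rangle$. By (2), this is the derivative of $\log L_\rho(s)$ at $\rho=0$. Jensen's inequality gives $\log L_\rho(s)\ge\rho\,\ell(s)-n\rho^2$ for $|\rho|\le1/2$.

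Letting $\rho\downarrow0$ in Lemma 2.3 and using (15), we find $\ell(s^+)-\ell(s^-)\ge2c_1n$ for some constant $c_1\in(0,1)$. If $\ell(s^+)\ge c_1n$, then $\log L_\rho(s^+)\ge c_1^2n/8$ on $[c_1/4,c_1/2]$. Otherwise $\ell(s^-)\le-c_1n$, and the same bound holds for $s^-$ on the reflected interval. Both intervals have positive prior mass if $c_1$ is small enough. Thus $L(\hat s)\ge e^{cn}$ for large $n$.

On the other hand, (3) and symmetry give

$$
L_\rho(s)\le\Big(\frac{1+|\rho|}{1-|\rho|}\Big)^{N/2}. \tag{16}
$$

So for a small enough $\rho_*>0$, the interval $[-\rho_*,\rho_*]$ contributes at most $e^{-cn}L(\hat s)$ to $L(\hat s)$.

*Step 2: one sign is negligible.* By (15), one of $T(\hat s)-T(s^-)$ and $T(s^+)-T(\hat s)$ is at least $cn^3$. Suppose it is the first; the other case is symmetric. By Lemma 2.3 and the maximality of $\hat s$,

$$
\int_{\rho<-\rho_*}L_\rho(\hat s)\,\mu(d\rho)\le e^{-cn}L(s^-)\le e^{-cn}L(\hat s).
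$$

This proves (6) with the plus sign. If $\hat s\ne s^+$, then $T(s^+)-T(\hat s)\ge1$, and Lemma 2.3 gives

$$
L(s^+)\ge\Big(1+\frac{\rho_*}{32n^2}\Big)(1-e^{-cn})L(\hat s)>L(\hat s)
$$

for large $n$. This is impossible, so $\hat s=s^+$. ∎

**Proof of Lemma 3.2.** We first show that

$$
\Sigma:=\sum_{k=1}^{n-m}(z_{k+m}-z_k)^2=o(m). \tag{17}
$$

For $0<\varepsilon<1/2$, Lemma 2.2(i) gives, for all $i$,

$$
w_i\le\frac2{\sqrt{\log(1/\varepsilon)}}\Big(\frac1i+\frac1{n-i}\Big)+\frac3{\varepsilon n}.
$$

By Hilbert's inequality, $\sum_k(\sum_{i=k}^{k+m-1}1/i)^2\le\pi^2m$. Hence $\sqrt\Sigma\le4\pi\sqrt{m/\log(1/\varepsilon)}+3m/(\varepsilon\sqrt n)$, and (17) follows.

By symmetry take $\sigma=+$, and let $y$ be the increasing rearrangement of $\Pi z$. We must bound $|y-z|^2$. At most $m$ coordinates of $z$ are changed by $\Pi$, so $y_k\le z_{k+m}$ for $k\le n-m$.

For $k>n-m$, put $l=n-k+1$. Averaging within blocks cannot increase the sum of the $l$ largest coordinates. Thus

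$$
y_k\le\frac1l\sum_{i\ge k}z_i=z_k+\frac1l\sum_{i<l}i\,w_{n-i}\le z_k+\frac2{\sqrt{\log(n/m)}}.
$$

It follows that $\sum_k(y_k-z_k)_+^2\le\Sigma+4m/\log(n/m)=o(m)$. The negative parts are treated in the same way. ∎

**Proof of Theorem 3.3.** Reversing the labels of the objects and reflecting the prior exchanges the two orientations. For (i)–(iii) we may thus assume $\sigma=+$.

By uniform integrability, the sum of any $m$ of the $z_i^2$ is $o(n)$. In particular $R_\pm=o(n)$. The label and the predicted rank of the $k$th unseen object both lie in $[k,k+m]$. With (17), this gives $D(\hat s)=o(n)$.

Let $s'\in\mathcal S_n$ satisfy $D(s')=o(n)$. By Theorem 2.4, there is $\varepsilon_n\to0$ such that, for $\rho_*<\rho\le\rho_2$,

$$
\log\frac{L_\rho(s')}{L_\rho(\hat s)}\ge\frac\kappa2\big\{(1-\varepsilon_n)D(\hat s)-(1+\varepsilon_n)D(s')\big\}. \tag{18}
$$

If the expression in braces exceeded $1/n$, then (6) would give $L(s')>L(\hat s)$ for large $n$. Therefore

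$$
L(s')\le L(\hat s)\quad\Longrightarrow\quad D(\hat s)\le\{1+o(1)\}D(s')+o(1). \tag{19}
$$

Since $z\circ\hat s\in\mathcal K$, the projection inequality gives

$$
D(\hat s)\ge R_++|z\circ\hat s-\Pi z|^2. \tag{20}
$$

By Lemma 3.2, $D(\tilde s_+)\le R_++o(m+R_+)$. Taking $s'=\tilde s_+$ in (19) and using (20) proves (i). For this $s'$, the right-hand side of (18) is at least $-o(m+R_+)$, again by (20). Integrating and using (6) proves (ii).

For (iii), take $s'=a\circ\tilde s_-$. Symmetry of the prior gives $L(s')=L(\tilde s_-)\le L(\hat s)$. Also $D(s')=|z+z\circ\tilde s_-|^2\le R_-+o(m+R_-)$, by Lemma 3.2. Now apply (19) and (20).

For (iv), we may assume $\rho_1+\rho_2>0$, and only the case $\rho_1<0$ needs proof. Every neighbourhood of $\rho_2$ has positive prior mass, and $D(\tilde s_+)=o(n)$. So (3) and (13) give

$$
L(\tilde s_+)\ge\Big(\frac{1+\rho_2}{1-\rho_2}\Big)^{N/2}e^{-o(n)}.
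$$

If $\sigma=-$, then (6) and (16) give $L(\hat s)\le2\{(1+|\rho_1|)/(1-|\rho_1|)\}^{N/2}$, which is smaller for large $n$. ∎

**Proof of Theorem 4.1.**

*Step 1: the data.* Given the grades, $\mathcal M$ is a uniformly distributed $m$-subset. Also $n^{-1}\sum_i(z_i-X_i)^2\to0$ in probability, because both empirical distributions converge to the standard normal together with their second moments. Hence $\sum_{j\in\mathcal M}(z_j-X_j)^2=o_{\mathrm P}(m)$.

In this paragraph, restrict all vectors to $\mathcal M$. Write $X=\rho_0Y+\zeta$, where the $\zeta_j$, taken in the user's order, are independent $N(0,1-\rho_0^2)$ variables independent of $Y$. It is classical that $\mathrm E|\Pi\zeta|^2=(1-\rho_0^2)\sum_{k\le m}1/k$ (Robertson, Wright and Dykstra, 1988, Chapter 2). Moreover, $|\Pi v|=\sup\{\langle v,y\rangle:y\in\mathcal K,\ |y|\le1\}$ for every $v$. Since $Y\in\mathcal K$ and $\Pi(-Y)$ is the constant vector with the same mean as $-Y$,

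$$
|\Pi X-\rho_0Y|^2\le\langle\zeta,\Pi X-\rho_0Y\rangle\le|\Pi\zeta|\,|X|+|\langle\zeta,Y\rangle|=o_{\mathrm P}(m),
$$

$$
|\Pi(-X)|\le\rho_0|\Pi(-Y)|+|\Pi(-\zeta)|=o_{\mathrm P}(\sqrt m).
$$

Now $\Pi$ is a contraction. Passing to almost surely convergent subsequences, we may treat the data as deterministic and assume the following. The empirical law of $(z_j,Y_j)_{j\in\mathcal M}$ converges, with its second moments, to the law of a generic pair of grades, and

$$
\sum_{j\in\mathcal M}\{(\Pi z)_j-\rho_0Y_j\}^2=o(m),\qquad\sum_{j\in\mathcal M}\{\Pi(-z)\}_j^2=o(m). \tag{21}
$$

In particular, $R_+/m\to1-\rho_0^2$ and $R_-/m\to1$. Under (a), Theorem 3.3(iii) gives $\sigma=+$. The conclusion then follows from Theorem 3.3(i), (21) and $\max_k|\Phi(z_k)-k/n|\to0$. From now on, assume (b).

*Step 2: a lower bound.* Put $\beta_\pm=n/R_\pm$; both tend to infinity. Consider the $\rho>0$ for which $\beta\in[\beta_+,\beta_++1]$. They have prior mass at least $n^{-C}$ and satisfy $1-\rho=O(m/n)$. By Lemmas 2.2 and 3.2, and since $V=o(m)$,

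$$
\big(\mathrm E|\xi-\rho\,\eta\circ\tilde s_+|^2\big)^{1/2}\le\sqrt{D(\tilde s_+)}+2\sqrt V+(1-\rho)\sqrt n=\{1+o(1)\}\sqrt{R_+}.
$$

As $\mathrm E|\xi|^2=N$, Jensen's inequality in (4) gives $L(\tilde s_+)\ge\beta_+^{N/2}e^{-o(n)}$. Consequently there is a sequence $\rho=\rho_n$ with

$$
L_\rho(\hat s)\ge\beta_+^{N/2}e^{-o(n)}. \tag{22}
$$

We will show that (22) implies the conclusion. Passing to a subsequence, assume that $\rho$ has a constant sign, counting zero as positive. Let $R$ and $\beta_0$ be the corresponding $R_\pm$ and $\beta_\pm$. Assume also that $t=(\beta/\beta_0)^{1/2}$ converges in $[0,\infty]$. Note that $\beta_0\le\beta_+$ for large $n$.

*Step 3: an upper bound.* Put $u=z-\Pi z$ if $\rho\ge0$, and $u=z+\Pi(-z)$ otherwise. Then $|u|^2=R$, and $\rho\langle u,y\rangle\le0$ for all $y\in\mathcal K$. On each pooled block, $u_j$ is $z_j$ minus the block mean. Thus $u$ has zero sum and

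$$
q_i:=\beta_0w_i\langle u,\omega_i\rangle\ge0 .
$$

For a generic pair of grades, $\mathrm E\{(X-\rho_0Y)\mathbb 1(X>x)\}=(1-\rho_0^2)\varphi(x)$ and $\mathrm E\{X\mathbb 1(X>x)\}=\varphi(x)$. So, by (21) and (5), both $\langle u,\omega_i\rangle/R$ and $1/(nw_i)$ equal $\varphi(z_i)+o(1)$, uniformly in $i$. There is therefore a positive sequence $\delta_n\to0$ such that $|q_i-1|\le\delta_n$ for $\delta_nn\le i\le(1-\delta_n)n$.

Define $r=t\beta_0u+\delta_n(t\wedge1)z$. It satisfies

$$
|r|\le(1+\delta_n)\sqrt{\beta n},\qquad\langle r,\omega_i\rangle=\frac t{w_i}\Big(q_i+\frac{\delta_n}{t\vee1}\Big),\qquad\rho\langle r,\eta\circ\hat s\rangle\le\delta_n\sqrt n\,|\eta| .
$$

Let $W$ be a zero-sum vector, independent of $\eta$, whose spacings are independent exponentials with rates $\langle r,\omega_i\rangle$. Completing the square in (4) gives

$$
L_\rho(\hat s)=\frac{c_n\beta^{N/2}e^{|r|^2/(2\beta)}}{\prod_i\langle r,\omega_i\rangle}\,\mathrm E\exp\Big\{\rho\langle r,\eta\circ\hat s\rangle-\frac\beta2\Big|W-\rho\,\eta\circ\hat s-\frac r\beta\Big|^2\Big\}.
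$$

We have

$$
\prod_i\Big(q_i+\frac{\delta_n}{t\vee1}\Big)^{-1}\le(1-\delta_n)^{-n}\Big(\frac{t\vee1}{\delta_n}\Big)^{2\delta_nn},\qquad \mathrm Ee^{2\delta_n\sqrt n|\eta|}\le e^{\delta_nn}\,\mathrm Ee^{\delta_n|\eta|^2}=e^{o(n)}.
$$

Using (9) and Cauchy–Schwarz, we arrive at

$$
L_\rho(\hat s)\le\beta_0^{N/2}e^{o(n)}(t\vee1)^{2\delta_nn}J^{1/2},\qquad J=\mathrm E\exp\big(-\beta|W-\rho\,\eta\circ\hat s-r/\beta|^2\big). \tag{23}
$$

*Step 4: $t$ is bounded.* Suppose that $t\to\infty$, so that $|\rho|\ge1/2$ eventually. Let $\eta'$ be the increasing rearrangement of $\rho\eta$, and put $k_l=\lfloor ln/5\rfloor$.

Between $k_1$ and $k_4$, the spacings of $W$ have means at most $C/(tn)$. Chernoff's bound gives

$$
\mathrm P(W_{k_4}-W_{k_1}>t^{-1/2})\le2^ne^{-cn\sqrt t}.
$$

If $\eta'_{k_3}-\eta'_{k_2}<3t^{-1/2}$, then $k_3-k_2$ of the underlying normal variables lie in an interval of length $6t^{-1/2}$ that starts at another one. A union bound shows that this has probability at most $n2^n(6t^{-1/2})^{n/5-1}$.

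Outside these two events, one of $\eta'_{k_3}-W_{k_4}$ and $W_{k_1}-\eta'_{k_2}$ is at least $t^{-1/2}$. So $|W_i-\eta'_i|\ge t^{-1/2}$ for at least $n/5$ indices. The rearrangement inequality then gives

$$
|W-\rho\,\eta\circ\hat s|\ge|W-\eta'|\ge\sqrt{n/(5t)},
$$

whereas $|r|/\beta\le2\sqrt n/t$. Since $\beta\ge t^2$, the integrand in $J$ is at most $e^{-tn/6}$ outside the two events. Altogether, $J\le t^{-n/20}$ for large $n$, and (23) contradicts (22).

*Step 5: conclusion.* Now $t$ is bounded, $J\le1$ and $\beta_-/\beta_+\to1-\rho_0^2<1$. Comparing (22) with (23) shows that $\rho\ge0$ and $J\ge e^{-o(n)}$.

Put $b=tW_{\lceil n/2\rceil}$. For fixed $\varepsilon>0$, Chernoff bounds for normal order statistics, for the sample mean and for sums of exponentials show that

$$
|\eta_i-z_i|\le\varepsilon,\qquad|tW_i-b-z_i|\le\varepsilon\qquad\text{for all }\varepsilon n\le i\le(1-\varepsilon)n, \tag{24}
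$$

except with probability $e^{-c(\varepsilon)n}$. This is negligible compared with $J$. We can thus fix realizations of $W$ and $\eta$ that satisfy (24) with some $\varepsilon=\varepsilon_n\to0$, and also

$$
\beta\,|W-\rho\,\eta\circ\hat s-r/\beta|^2=o(n). \tag{25}
$$

By rearrangement and (25),

$$
t|W-\rho\eta|\le t|W-\rho\,\eta\circ\hat s|\le3t\sqrt{n/\beta}=3\sqrt{R_+}=o(\sqrt n). \tag{26}
$$

In the range of (24), $tW_i-t\rho\eta_i=b+(1-t\rho)z_i+o(1)$. So (26) forces $b\to0$ and $t\rho\to1$. Then $\beta=t^2\beta_+\to\infty$, whence $\rho\to1$ and $t\to1$. By (24) and (26), $\hat s(i)-i=o(n)$ for all but $o(n)$ objects. In particular $\sigma=+$.

Finally, $r/\beta=u/t+\delta_n(t\wedge1)z/\beta$, so $|r/\beta-u|^2=o(m)$. As $n/\beta=O(m)$, equation (25) becomes $|W-u-\rho\,\eta\circ\hat s|^2=o(m)$. By (24) and (21), all but $o(m)$ of the seen objects satisfy

$$
\eta_{\hat s(j)}=z_j-u_j+o(1)=(\Pi z)_j+o(1)=\rho_0Y_j+o(1).
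$$

By (24), the empirical distribution function of $\eta$ converges uniformly to $\Phi$. Hence $\hat s(j)/n=\Phi(\rho_0Y_j)+o(1)$ for these objects. ∎

**Proof of Corollary 4.2.** If $\sigma=+$, then $|\hat s(i)-i|\le m$ for unseen $i$, so $\hat s(i)/n=\Phi(X_i)+o_{\mathrm P}(1)$ uniformly in such $i$. By Theorem 4.1, the mode orders all but a vanishing proportion of the mixed pairs by the sign of $X_i-\rho_0Y_j$. The ranking $s^\circ$ uses the sign of $\rho_0X_i-Y_j$.

For two independent pairs of grades, the correlations of these variables with $Y_i-Y_j$ are $\{2\rho_0^2/(1+\rho_0^2)\}^{1/2}$ and $\{(1+\rho_0^2)/2\}^{1/2}$. Centred jointly normal variables with correlation $r$ have opposite signs with probability $\arccos(r)/\pi$. The law of large numbers for two-sample U-statistics completes the proof. ∎

**Proof of Theorem 4.3.** Call a deterministic sequence of grades *regular* if the empirical laws of $(X_j,Y_j)_{j\in\mathcal M}$ and of $(X_i)_{i\notin\mathcal M}$ converge weakly to their population versions. This convergence holds in probability. Thus, from any sequence of events with probabilities bounded away from zero, one can select outcomes that form a regular sequence. To prove (i), it suffices to show that every regular sequence with $\sigma=+$ has a subsequence along which $d_\tau(\hat s,s_f)=o(n^2)$ for some $f$.

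*Step 1: latent grades for which $\hat s$ is nearly optimal.* Given an interval of ranks, rearrange the objects that $\hat s$ puts there so that the seen ones all come first, or all come last, keeping the order within each group. These rearrangements form a family $\mathcal F\subset\mathcal C$ with at most $n^2$ members.

Draw $\rho$ from the law proportional to $L_\rho(\hat s)\,\mu(d\rho)$ on $(\rho_*,1)$. Then draw $(x,y)$ from $Q_{\hat s}$ and multiply both vectors by $\sqrt\kappa$. By (10), (6) and the maximality of $\hat s$,

$$
\mathrm E\exp\langle x,y\circ s-y\circ\hat s\rangle\le2\qquad(s\in\mathcal C).
$$

Also $\mathrm E|x-y\circ\hat s|^2\le2N$, since $\mathrm E_{\hat s}U=N$. By (11), the densities of $n\nabla_ix$ and $n\nabla_iy$ are at most $\rho_*^{-1/2}$. Markov's inequality thus provides a realization with

$$
\max_{s\in\mathcal F}\langle x,y\circ s-y\circ\hat s\rangle\le C\log n,\qquad|x-y\circ\hat s|^2\le Cn, \tag{27}
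$$

and with $\sum_i\{(n\nabla_ix)^{-1/2}+(n\nabla_iy)^{-1/2}\}\le Cn$. By convexity, the last bound implies

$$
\min(x_{i+l}-x_i,\ y_{i+l}-y_i)\ge c\,(l/n)^3\qquad\text{for all }i,l. \tag{28}
$$

Adding the same constant to $x$ and $y$ preserves (27) and (28). Choose it so that $y_{\hat s(j)}=0$ for the seen object with median grade.

*Step 2: passage to the limit.* Fix $0<v<1$. A positive fraction of the objects are seen, have $j\ge vn$, and have $Y_j$ below the median. For these, $x_j-y_{\hat s(j)}\ge x_{\lceil vn\rceil}$. By (27), $x_{\lceil vn\rceil}$ is bounded above. Likewise, a positive fraction of all objects have $\hat s(i)\ge vn$ and $i\le(1+v)n/2$, so $y_{\lceil vn\rceil}$ is bounded above. Lower bounds follow in the same way.

By Helly's theorem, there is a subsequence along which four monotone functions converge at the continuity points of their limits:

- $x_i$, as a function of $X_i$, to $f$;
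- $y_k$, as a function of $k/n$, to $g$;
- $\hat s(j)/n$, as a function of $Y_j$ on $\mathcal M$, to $G_1$;
- $\hat s(i)/n$, as a function of $X_i$ off $\mathcal M$, to $G_2$.

The function $f$ is strictly increasing by (28). The functions $G_1$ and $G_2$ are strictly increasing with values in $(0,1)$, by regularity.

By (27) and Fatou's lemma, $\mathrm E\{f(X)-g(G_1(Y))\}^2<\infty$. Truncating both terms at $\pm K$ can only reduce this quantity. The maximal correlation of $X$ and $Y$ is $\rho_0$ (Gebelein, 1941), so the truncated quantity is at least $(1-\rho_0^2)$ times the variance of the truncation of $f(X)$. Letting $K\to\infty$ gives $\mathrm Ef(X)^2<\infty$. Hence $h=h_f$ is finite, continuous and strictly increasing.

*Step 3: the order of mixed pairs.* Suppose that $f(t)>h(t')$ but $G_2(t)<G_1(t')$, where $t$ and $t'$ are continuity points of $f$, $G_1$ and $G_2$. Choose such points $t_1<t$ and $t_1'>t'$ with $f(t_1)>h(t_1')$.

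Consider the interval of ranks from the first unseen object with $X_i\ge t_1$ to the last seen object with $Y_j\le t_1'$. Let $s\in\mathcal F$ put the seen objects first in this interval, and let $b=y\circ s-y\circ\hat s$. The interval stays at distance at least $cn$ from both ends, so the $b_i$ are uniformly bounded. They sum to zero, are nonnegative off $\mathcal M$, and are nonpositive on $\mathcal M$. Every unseen object with $t_1\le X_i\le t$ overtakes every seen object with $t'\le Y_j\le t_1'$. By (28),

$$
B:=\sum_{i\notin\mathcal M}b_i\ge cn .
$$

Only unseen objects with $X_i\ge t_1$ move, so $\sum_{i\notin\mathcal M}x_ib_i\ge f(t_1)B-o(n)$.

On $\mathcal M$, $b_j$ is a function of $Y_j$ of uniformly bounded variation. Along a further subsequence, Helly's theorem gives a limit $\bar b\le0$ that vanishes to the right of $t_1'$. By (27), the sum of the $x_j^2$ over the objects in the interval is $O(n)$, which gives uniform integrability. Therefore $B/n\to-\alpha\,\mathrm E\bar b(Y)$ and

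$$
\frac1n\sum_{j\in\mathcal M}x_jb_j\to\alpha\,\mathrm E\{f(X)\bar b(Y)\}=\alpha\,\mathrm E\{h(Y)\bar b(Y)\}\ge\alpha\,h(t_1')\,\mathrm E\bar b(Y).
$$

Thus $\langle x,b\rangle\ge\{f(t_1)-h(t_1')\}B-o(n)\ge cn$, contrary to (27).

The case $f(t)<h(t')$ and $G_2(t)>G_1(t')$ is excluded in the same way, by putting the seen objects last. Ties have Lebesgue measure zero, by strict monotonicity. So $\hat s$ and $s_f$ agree on all but $o(n^2)$ mixed pairs. They agree on all other pairs, and (i) follows.

*Step 4: the mode is far from $s^\circ$.* Suppose that $d_\tau(\hat s,s^\circ)=o(n^2)$ along a regular sequence. Then $\sigma=+$ eventually. By Steps 1–3, there is an $f$ such that $f(t)-h_f(t')$ and $\rho_0t-t'$ have the same sign for almost all $(t,t')$. Hence, for almost every $t$,

$$
f(t)=h_f(\rho_0t)=\mathrm Ef\big(\rho_0^2t+\sqrt{1-\rho_0^2}\,Z\big),
$$

where $Z$ is standard normal.

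Let $A\sim N(0,1/(1+\rho_0^2))$ be independent of $Z$. Then $A'=\rho_0^2A+\sqrt{1-\rho_0^2}\,Z$ has the same law as $A$, and $f(A)$ is square integrable because $A$ has variance less than one. From $f(A)=\mathrm E\{f(A')\mid A\}$ and the equality of second moments, we get $f(A)=f(A')$ almost surely. This is impossible for a strictly increasing $f$. By the selection argument at the start of the proof, there is $c_1>0$ with

$$
\mathrm P\{d_\tau(\hat s,s^\circ)\ge c_1n^2\}\to1 .
$$

*Step 5: the excess loss.* Condition on $\mathcal M$, all the $X_i$, and the $Y_j$ with $j\in\mathcal M$. This fixes $\hat s$ and $s^\circ$. For unseen $i,k$ and seen $j$, the conditional probabilities of $Y_i>Y_j$ and $Y_i>Y_k$ are

$$
\Phi\Big(\frac{\rho_0X_i-Y_j}{\sqrt{1-\rho_0^2}}\Big)\qquad\text{and}\qquad\Phi\Big(\frac{\rho_0(X_i-X_k)}{\sqrt{2(1-\rho_0^2)}}\Big).
$$

For a small enough $\varepsilon>0$, with probability tending to one, fewer than $c_1n^2/2$ of these lie within $\varepsilon$ of $1/2$. Since $s^\circ$ always chooses the more probable order, the conditional mean of $d_\tau(\hat s,S)-d_\tau(s^\circ,S)$ is then at least $\varepsilon c_1n^2$.

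The unseen grades are conditionally independent, and changing one of them changes this difference by at most $2n$. By the Efron–Stein inequality, its conditional variance is $O(n^3)$. Chebyshev's inequality gives (ii). ∎
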